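\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,amsbsy}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\mD}{\boldsymbol{D}}
\newcommand{\mF}{\boldsymbol{F}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mH}{\boldsymbol{H}}
\newcommand{\mV}{\boldsymbol{V}}
\newcommand{\mW}{\boldsymbol{W}}

\title{Exact Time-Frequency Limiting and the Number of Transposes in an In-Order Fourier Transform}
\author{Claude}
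\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Contiguous blocks of the discrete Fourier transform (DFT) matrix have low numerical rank. A long vector stored in natural order on $p$ processors can therefore be transformed approximately with about one all-to-all transpose, while the standard exact algorithm uses three. We prove that three is optimal: if $p\geq5$ and $p^2$ divides $M$, no linear algorithm computes an in-order DFT of length $M$ exactly with two transposes, whatever local computation and memory it uses. For even $p$ dividing $M$, the least total traffic of an exact linear algorithm is $2M(1-1/p)$ words, up to an additive $p^2$. This rises to $(3-o(1))M$ as $p\to\infty$ if the data must pass through separate workers that each handle $o(M)$ words. The bounds hold over $\C$ and over finite fields. They come from an inequality for exactly timelimited and bandlimited subspaces, which also gives an uncertainty principle for every $M$: if a nonzero vector is supported on $r$ intervals and its DFT on $s$ intervals, the lengths of these intervals add up to at least $M+1-(r-1)(s-1)$.
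\end{abstract}

\section{Introduction}
The work of Slepian, Landau, and Pollak showed that timelimiting and bandlimiting behave almost like commuting projections: apart from a few exceptions, the eigenvalues of their composition are very close to $0$ or $1$~\cite{SlepianPollak,LandauPollak}. Jain and Ranganath~\cite{Jain} and Gr\"unbaum~\cite{Grunbaum} initiated the corresponding theory for the discrete Fourier transform (DFT), where the eigenvalues are the squared singular values of a contiguous block of the DFT matrix. Xu and Chamzas~\cite{XuChamzas} observed that some of them can equal $0$ or $1$ exactly. Edelman, McCorquodale, and Toledo~\cite{Edelman} bounded the number of intermediate eigenvalues, and Zhu, Karnik, Davenport, Romberg, and Wakin~\cite{Zhu} sharpened the bound to one that is logarithmic in both the block size and the accuracy.

A main motivation for these estimates is the cost of communication. Suppose a vector is stored in {\em natural order}, with one contiguous block on each processor, and its DFT is wanted in the same order. The usual fast Fourier transform (FFT) for this task performs three all-to-all transposes~\cite{Bailey,Edelman}. Compressing the blocks of the DFT matrix reduces this to roughly one. On this basis it was proposed in~\cite{Edelman} that an inexact DFT may outperform any exact parallel FFT, by as much as a factor of three; see~\cite{Tang} for a later approximate algorithm with a single transpose. Exact algorithms with one transpose are available for other data layouts~\cite{Koopman,Guo}.

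The eigenvalue bounds supply only one half of this comparison. The other half is a lower bound for exact algorithms, and here much less is known. The bounds in~\cite{HongKung,Scquizzato,Bilardi} concern schedules for the fixed computation graph of the FFT, and they determine the cost up to constant factors. Bisection and rank arguments~\cite{Thompson,Abelson} apply to all algorithms, but no rank bound across a fixed partition of the processors can exceed what two transposes carry. We are not aware of any result that excludes an exact in-order algorithm with two transposes. The question also arises for transforms over finite fields, where approximation is not an option.

In this paper, we show that linear algorithms on $p\geq5$ processors need three transposes (Theorem~\ref{thm:three}), and we extend the bound to irregular communication patterns when $p$ is large (Theorem~\ref{thm:load}). For even $p$, we determine the least total traffic up to an additive $p^2$ (Theorem~\ref{thm:volume}). In a more restrictive model, with separate and evenly loaded workers, the factor of three holds asymptotically for the total traffic as well (Theorem~\ref{thm:workers}). All of these results rest on one inequality for the blocks of the DFT matrix (Theorem~\ref{thm:main}). It also yields an uncertainty principle (Corollary~\ref{cor:up}) that contains the multiplicative principle of Donoho and Stark~\cite{DonohoStark}. For signals with few bursts and few bands, it nearly recovers at every length the additive principle that Tao~\cite{Tao} proved for prime lengths.

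\section{Main Results}
\subsection{Time and Band-limiting on Unions of Intervals}
Let $\K$ be a field containing an element $\zeta$ of multiplicative order $M$. The main example is $\K=\C$ with $\zeta=e^{-2\pi\mathrm{i}/M}$. We write $[n]=\{0,\ldots,n-1\}$ and $t_+=\max(t,0)$, and we index vectors in $\K^M$ by $\Z_M$. The DFT of $\vx\in\K^M$ is
\[
\widehat\vx=\mF\vx,\qquad \mF[k,m]=\zeta^{km}.
\]
The normalization is immaterial for our results. An {\em interval} is a nonempty set of cyclically consecutive elements of $\Z_M$.

For $I,J\subseteq\Z_M$, let $\K^I$ be the space of vectors that vanish outside $I$, and define
\[
d(I,J):=\dim\{\vx\in\K^I:\ \widehat\vx\in\K^J\}.
\]
When $\K=\C$, let $\calT_I$ be the orthogonal projection onto $\C^I$ and let $\calB_J=\mF^{-1}\calT_J\mF$. Then $d(I,J)$ and $d(I,J^c)$ are the multiplicities of the eigenvalues $1$ and $0$ of the time-frequency limiting operator $\calT_I\calB_J\calT_I$ on $\C^I$.

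\subsection{Exact Concentration}
Our first result limits the size of a zero submatrix that can be created in $\mF$ by changing bases within intervals.

\begin{thm}\label{thm:main}(Orthogonal timelimited and bandlimited subspaces)
Let $I_1,\ldots,I_r$ be disjoint intervals, and let $J_1,\ldots,J_s$ be disjoint intervals. Let $\calU_i\subseteq\K^{I_i}$ and $\calV_j\subseteq\K^{J_j}$ be subspaces of dimensions $u_i$ and $v_j$, and let $u$ and $v$ be the dimensions of $\calU=\bigoplus_i\calU_i$ and $\calV=\bigoplus_j\calV_j$. If $\vy^\T\mF\vx=0$ for all $\vx\in\calU$ and $\vy\in\calV$, then
\begin{equation}\label{eq:main}
uv\leq\sum_{i=1}^r u_i(|I_i|-u_i)+\sum_{j=1}^s v_j(|J_j|-v_j).
\end{equation}
\end{thm}

The left side of \eqref{eq:main} is the number of equations imposed on the subspaces, and the right side is the number of parameters available for choosing them. For a generic matrix in place of $\mF$, the inequality is a standard dimension count from the theory of quiver representations~\cite{Schofield}. Theorem~\ref{thm:main} says that the DFT obeys the same constraint at every length, although its blocks are numerically far from generic. The case $u_i=1$ gives the following.

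\begin{cor}\label{cor:up}
Let $I$ and $J$ be unions of at most $r\geq1$ and at most $s\geq1$ disjoint intervals, respectively. Set
\[
g=(r-1)(s-1),\qquad \delta=|I|+|J|-M.
\]
If some nonzero $\vx\in\K^I$ has $\widehat\vx\in\K^J$, then
\begin{equation}\label{eq:up}
|I|+|J|\geq M+1-g.
\end{equation}
Equality is attained for some such $I,J,\vx$ whenever $s$ divides $M$ and $rs\leq M$. Moreover, we always have
\begin{equation}\label{eq:mult}
\delta_+\leq d(I,J)\leq\delta_++(g-|\delta|)_+.
\end{equation}
\end{cor}

If every point is regarded as an interval, then $r=|I|$ and $s=|J|$, and \eqref{eq:up} becomes the inequality $|I||J|\geq M$ of~\cite{DonohoStark}. If $r=1$ or $s=1$, it is the classical Vandermonde bound $|I|+|J|\geq M+1$. By \eqref{eq:mult}, the eigenvalue $1$ has multiplicity exactly $\delta_+$ as soon as $|\delta|\geq g$, just as it does for arbitrary sets when $M$ is prime~\cite{Tao}.

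\subsection{Communication in the Exact DFT}
From now on, $M=pL$ with $p\geq2$. Processor $i\in[p]$ starts with the block $\vx_i=(\vx[iL+m])_{m\in[L]}$ and must finish with the corresponding block of $\widehat\vx$. An {\em algorithm} proceeds in supersteps~\cite{Valiant}, following a communication pattern that does not depend on $\vx$. A {\em word} is an element of $\K$ sent by one processor to another. Each word is a fixed linear combination of the sender's input and the words it received in earlier supersteps. Each output entry is a fixed linear combination of its owner's input and received words. Memory and local computation are unlimited. The algorithm is {\em exact} if its output is $\mF\vx$ for every $\vx$.

Over $\C$, this model also covers algorithms built from rational or other holomorphic operations. Differentiating such an algorithm at one input gives a linear algorithm with the same pattern, as in~\cite{Abelson}.

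When $p$ divides $L$, a {\em transpose} is a superstep in which each processor sends at most $L/p$ words to each other processor.

For comparison, recall the approximate algorithm of~\cite{Edelman}. By~\cite[Corollary~1]{Zhu}, each $L\times L$ block of the unitary DFT matrix lies within $\epsilon/p$, in operator norm, of a matrix of rank
\begin{equation}\label{eq:approx}
\frac Lp+O\left(\log L\log\frac p\epsilon\right).
\end{equation}
One superstep with this many words per pair of processors thus computes the DFT with error at most $\epsilon$. For fixed $p$ and $\epsilon$ and large $L$, this is essentially one transpose. Exact algorithms cannot come close to it.

\begin{thm}\label{thm:three}(Three transposes)
If an exact algorithm has two supersteps, and in each of them every processor sends at most $w$ words to every other, then
\[
w>\frac{2L}{p+5}.
\]
Such an algorithm exists with $w=\lceil 2L/p\rceil$. If $p\geq5$ and $p$ divides $L$, then the least number of transposes with which the DFT can be computed exactly is three.
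\end{thm}

For $\K=\C$ and $p\geq24$, the last assertion remains true if processors may combine real and imaginary parts freely, with a transpose carrying $2L/p$ real numbers per pair. We prove this together with the theorem.

The obstruction does not depend on the traffic being spread evenly over pairs. Define the {\em load} of a superstep to be the largest number of words that one processor sends, or receives, in it. A transpose has load less than $L$.

\begin{thm}\label{thm:load}(Arbitrary patterns)
If an exact algorithm has $R\geq2$ supersteps, each of load at most $h$, then
\[
(R-1)h\geq\left(2-\frac{11}{\sqrt p}\right)L.
\]
\end{thm}

By Theorem~\ref{thm:three}, the constant $2$ is optimal for both $R=2$ and $R=3$. We next place no restriction on the supersteps and count only the {\em volume}, that is, the total number of words sent.

\begin{thm}\label{thm:volume}(Total volume)
Every exact algorithm has volume at least
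\[
\frac{p-1}{\lceil p/2\rceil}M-p^2.
\]
For even $p$, the least possible volume therefore lies between $2M(1-\frac1p)-p^2$ and $2M(1-\frac1p)$.
\end{thm}

For fixed even $p$ and $L\to\infty$, this is twice the volume given by \eqref{eq:approx}. The upper bound is reached by collecting the whole vector on one processor, which defeats the purpose of distributing it. Our last result shows, in a more restrictive model, that sharing the work costs a third copy of the data.

In a {\em three-tier algorithm}, the input blocks are held by $p$ sources, and the output blocks are formed by $p$ separate sinks. In between is any number of workers, which start with no data. Sources only send, and only to workers. Sinks only receive, and only from workers. The workers communicate freely for any number of supersteps, and all nodes perform arbitrary linear computations.

\begin{thm}\label{thm:workers}(Separate workers)
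Let $p\geq4$. Suppose that in an exact three-tier algorithm, each worker receives at most $\mu M$ words from the sources and sends at most $\mu M$ words to the sinks. Then the volume is at least
\[
\left(3-\sqrt{2\mu}-\frac{4}{\sqrt p}\right)M.
\]
If $p$ divides $L$, volume $(3-\frac1p)M$ is attainable with $\mu=\frac1p$.
\end{thm}

Two limitations should be noted. First, the bounds concern a single transform whose words are not split into digits. A batch of $p$ transforms can be done with two transposes by giving one transform to each processor. Second, the three-tier model does not let a node add its own input to the data it relays. Without this restriction, and with supersteps of arbitrary number and size, our results place the best traffic per processor only between about $2L$ and $3L$ (for large $p$ and $L\gg p$). We leave that constant open.

\section{Proof of the main results}
\subsection{Supporting Results on Folded Wronskians}
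Our tool is the folded Wronskian, with which Guruswami and Kopparty~\cite{GK} constructed subspace designs. For a single interval, the following lemma is their root count, in the sharpened form used by Forbes and Guruswami~\cite{FG}. We need the further observation that the bound is additive over intervals, so that the gaps between them cost nothing. Ordinary Wronskians have long been used in a similar way to count zeros of sums of functions~\cite{Voorhoeve}.

\begin{lem}\label{lem:wronskian}
Let $\calU=\bigoplus_i\calU_i$ be as in Theorem~\ref{thm:main}, with $u\geq1$. For $k\in\Z_M$, let $\Omega_k=\{k,\ldots,k+u-1\}\subseteq\Z_M$ and
\[
\nu_k=\dim\{\vy\in\K^{\Omega_k}:\ \vy^\T\mF\vx=0\text{ for all }\vx\in\calU\}.
\]
Then $\sum_{k\in\Z_M}\nu_k\leq\sum_i u_i(|I_i|-u_i)$.
\end{lem}

\begin{proof}
Represent $\Z_M$ by $M$ consecutive nonnegative integers, starting at the first point of $I_1$. Each $I_i$ then becomes an ordinary interval $\{n_i,\ldots,n_i+|I_i|-1\}$. Identify $\vx$ with the polynomial $f(z)=\sum_m\vx[m]z^m$, so that $\widehat\vx[k]=f(\zeta^k)$. For a basis $f_0,\ldots,f_{u-1}$ of $\calU$, define
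\[
\mW(z)[n,\ell]=f_\ell(\zeta^nz),\quad n,\ell\in[u],
\]
and let $P(z)=\det\mW(z)$. A change of basis multiplies $P$ by a nonzero constant.

By elimination within each $\calU_i$, we can choose a basis with distinct degrees $e_0,\ldots,e_{u-1}$. The coefficient of $z^{e_0+\cdots+e_{u-1}}$ in $P$ is the product of the leading coefficients and the Vandermonde determinant $\det[\zeta^{ne_\ell}]$. It is nonzero because the $e_\ell$ are distinct modulo $M$. Hence $P\neq0$ and
\[
\deg P=\sum_\ell e_\ell\leq\sum_i\left(u_i(n_i+|I_i|-1)-\binom{u_i}{2}\right).
\]
Choosing instead a basis with distinct lowest exponents shows that $P$ vanishes at $0$ to order at least $\sum_i\big(u_in_i+\binom{u_i}{2}\big)$. By subtraction, $P$ has at most $\sum_iu_i(|I_i|-u_i)$ nonzero roots, counted with multiplicity.

The entries of $\mW(\zeta^k)$ are $f_\ell(\zeta^{k+n})$, so its left null space has dimension $\nu_k$. After multiplying $\mW(z)$ on the left by a suitable constant invertible matrix, $\nu_k$ of its rows are divisible by $z-\zeta^k$. Thus $P$ vanishes to order at least $\nu_k$ at each of the $M$ distinct points $\zeta^k$.
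\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $u\geq1$. Let $c_j=|J_j|-v_j$ be the codimension of $\calV_j$ in $\K^{J_j}$. Since the $J_j$ are disjoint,
\[
\nu_k\geq\sum_j\dim\left(\calV_j\cap\K^{\Omega_k}\right)\geq\sum_j\left(|\Omega_k\cap J_j|-c_j\right)_+.
\]
List the points of $J_j$ in order. The list contains exactly $v_j$ runs of $c_j+1$ consecutive entries. Any $n\geq1$ of these runs cover at least $n+c_j$ points, so $(|\Omega_k\cap J_j|-c_j)_+$ is at least the number of runs contained in $\Omega_k$. Each run is contained in $\Omega_k$ for at least $u-c_j$ values of $k$. Summing over $k$ gives
\[
\sum_k\nu_k\geq\sum_jv_j(u-c_j)=uv-\sum_jv_j(|J_j|-v_j).
\]
Lemma~\ref{lem:wronskian} now yields \eqref{eq:main}.

We record one consequence. If all the intervals have length $L$, then \eqref{eq:main} implies $uv\leq L(u+v)$, and hence
\begin{equation}\label{eq:min}
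\min(u,v)\leq2L.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:up}}
Let $\vx\in\K^I$ be nonzero with $\widehat\vx\in\K^J$. Decreasing $|I|$ or $r$ only strengthens \eqref{eq:up}, so we may assume that $I$ consists of exactly $r$ intervals, on none of which $\vx$ vanishes identically. Let $\calU_i$ be spanned by the part of $\vx$ on the $i$th interval. Then $u_i=1$ and $u=r$.

The complement of $J$ is a union of at most $s$ disjoint intervals $J_j$. Because $\vx\in\calU$ and $\widehat\vx$ vanishes on $J_j$, the restriction of $\mF\calU$ to $J_j$ has dimension at most $r-1$. It is therefore annihilated by a subspace $\calV_j\subseteq\K^{J_j}$ of dimension $v_j=(|J_j|-r+1)_+$. Theorem~\ref{thm:main} gives $rv\leq|I|-r+(r-1)v$. Thus
\[
M-|J|-s(r-1)\leq v\leq|I|-r,
\]
which is \eqref{eq:up}.

For the equality case, let $\vx$ be the coefficient vector of $\prod_{n=1}^{r-1}(z^s-\zeta^{sn})$. It is supported on the $r$ points $0,s,\ldots,(r-1)s$. Its DFT vanishes at every $k$ congruent to one of $1,\ldots,r-1$ modulo $M/s$, and so is supported on $s$ disjoint intervals of total length $M-s(r-1)$. The two sizes add up to $M+1-g$.

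To prove \eqref{eq:mult}, write $d=d(I,J)$ and suppose first that $d\geq1$. Delete $d-1$ points from $I$, each time from the end of an interval. The remaining set is a union of at most $r$ intervals, and it still supports a nonzero vector whose DFT lies in $\K^J$. By \eqref{eq:up},
\begin{equation}\label{eq:half}
d\geq1\quad\Longrightarrow\quad d\leq g+\delta.
\end{equation}
The submatrix of $\mF$ with rows $J^c$ and columns $I$ has nullity $d$. Since $\mF$ is symmetric, its left nullity is $d'=d(J^c,I^c)$. Hence $d-d'=|I|-|J^c|=\delta$, which shows that $d\geq\delta_+$. If $d>\delta_+$, then both $d$ and $d'$ are positive. Applying \eqref{eq:half} to $(I,J)$ and to $(J^c,I^c)$ gives $d\leq g+\delta$ and $d-\delta\leq g-\delta$. Together these say that $d\leq\delta_++g-|\delta|$.

\subsection{Proof of Theorem~\ref{thm:three}}
The idea is to silence the early words by restricting the inputs, and the late words by restricting the outputs. This is a form of the substitution method of algebraic complexity~\cite{BCS}. Each restriction is local to one processor, so the resulting subspaces have the form required in Theorem~\ref{thm:main}.

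\begin{lem}\label{lem:cut}
Consider an algorithm that computes $\mG\vx$ for some matrix $\mG$, with $L$ inputs and $L$ outputs per processor. Fix a superstep $t$ and sets of processors $S\subseteq H$ and $T\subseteq H^c$.

For $i\in S$, let $\alpha_i$ count the words that $i$ sends before superstep $t$, and those it sends to $H^c$ in superstep $t$. For $j\in T$, let $\beta_j$ count the words that $j$ receives from $H$ in superstep $t+1$, and all those it receives later.

Then there are subspaces $\calU_i$ of the input blocks in $S$ and $\calV_j$ of the output blocks in $T$, with
\[
\dim\calU_i\geq L-\alpha_i,\qquad\dim\calV_j\geq L-\beta_j,
\]
such that $\vy^\T\mG\vx=0$ for all $\vx\in\bigoplus_{i\in S}\calU_i$ and $\vy\in\bigoplus_{j\in T}\calV_j$.
\end{lem}

\begin{proof}
A word sent by $i$ is the sum of a linear form in $\vx_i$ and a combination of words received earlier. Let $\calU_i$ be the common null space of the forms belonging to the words counted by $\alpha_i$. Take $\vx\in\bigoplus_{i\in S}\calU_i$, so that the inputs outside $S$ are zero.

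By induction, every word sent before superstep $t$ is zero. So is every word that reaches $H^c$ in superstep $t$. The processors in $H^c$ then hold only zeros, and they send only zeros in superstep $t+1$. The output of $j\in T$ therefore lies in the span of the $\beta_j$ fixed vectors that multiply the remaining words it receives. Let $\calV_j$ be the annihilator of that span.
\end{proof}

{\em Lower bound.} Let $k=\lfloor p/2\rfloor$ and $k'=p-k$, and suppose that $L\geq(p+5)w/2$. Apply Lemma~\ref{lem:cut} with $t=1$, any set $S=H$ of $k$ processors, and $T=H^c$. Then $\alpha_i\leq k'w$ and $\beta_j\leq kw$. After passing to subspaces, we have
\[
\dim\calU_i=a:=L-k'w>0,\quad\dim\calV_j=b:=L-kw>0.
\]
Theorem~\ref{thm:main} gives $kk'ab\leq kk'aw+kk'bw$, so $w>0$ and
\[
(a-w)(b-w)\leq w^2.
\]
If $p$ is even, both factors are at least $3w/2$. If $p$ is odd, they are at least $w$ and $2w$. Either way we have a contradiction, so $w>2L/(p+5)$. For $p\geq5$ this forces $w>L/p$, which excludes two transposes, and hence also one.

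{\em Three transposes suffice.} This is the standard algorithm~\cite{Bailey}. The first transpose gives processor $i$ the entries $\vx[i+pm]$, $m\in[L]$, from which it forms
\[
X_i[n]=\sum_{m\in[L]}\zeta^{pmn}\vx[i+pm],\quad n\in[L].
\]
The second sends $X_i[n]$ to processor $n\bmod p$, which forms
\[
\widehat\vx[n+jL]=\sum_{i\in[p]}\zeta^{i(n+jL)}X_i[n],\quad j\in[p].
\]
The third sends this entry to processor $j$.

{\em Two supersteps with $w=\lceil2L/p\rceil$.} We combine Bluestein's factorization~\cite{Bluestein} with evaluation and interpolation. Since $nm=\binom{n+m}{2}-\binom n2-\binom m2$, we have $\mF=\mD\mH\mD$ with $\mD$ diagonal and $\mH$ Hankel. Let $\mD_i$ and $\mH_{ji}$ denote their $L\times L$ blocks. The Hankel matrix $\mH_{ji}$ is determined by a sequence of length $2L-1$, and every such sequence is a combination of the geometric sequences with the distinct ratios $\zeta^\ell$, $\ell\in[2L-1]$. Therefore
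\[
\mH_{ji}=\mV^\T\diag(\vg_{ji})\mV
\]
for some $\vg_{ji}\in\K^{2L-1}$, where $\mV[\ell,m]=\zeta^{\ell m}$ for $\ell\in[2L-1]$ and $m\in[L]$.

Distribute the indices $\ell$ so that each processor owns at most $\lceil2L/p\rceil$ of them. In the first superstep, processor $i$ sends $(\mV\mD_i\vx_i)[\ell]$ to the owner of $\ell$. In the second, the owner sends $\sum_i\vg_{ji}[\ell](\mV\mD_i\vx_i)[\ell]$ to processor $j$, which finishes by applying $\mD_j\mV^\T$.

{\em Real arithmetic.} Let $\K=\C$ and $p\geq24$. Suppose that a real-linear algorithm computes the DFT in two supersteps, with at most $2L/p$ real words per pair in each. Extend scalars to $\C$, and change coordinates in every block from $(\operatorname{Re}\vx,\operatorname{Im}\vx)$ to $(\vx,\overline{\vx})$. This gives a complex-linear algorithm for $\mG=\mF\oplus\overline{\mF}$, with the same pattern and with blocks of size $2L$.

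Since $p\geq24$, there is an integer $k$ with $\sqrt{2p}<k\leq p/3$. Apply Lemma~\ref{lem:cut} with $t=1$, a set $S=H$ of size $k$, and $T=H^c$. Then $\bigoplus_i\calU_i$ has dimension at least $2Lk^2/p$, so its projection onto one of the two summands has dimension at least $Lk^2/p>2L$. This projection is again a direct sum over blocks. Each $\calV_j$ has codimension at most $2Lk/p\leq2L/3$, so it meets the same summand in dimension at least $L/3$. These intersections have total dimension at least $(p-k)L/3>2L$, and they pair to zero with the projection. This contradicts \eqref{eq:min}, applied with $\zeta$ or $\overline\zeta$.

\subsection{Proof of Theorem~\ref{thm:load}}
Let $\Delta=L-(R-1)h/2$. We must show that $\Delta\leq11L/(2\sqrt p)$, and so we may assume $\Delta>0$ and $p>30$. Lemma~\ref{lem:cut} and \eqref{eq:min} give
\begin{equation}\label{eq:cut}
\min\Big(|S|L-\sum_{i\in S}\alpha_i,\ |T|L-\sum_{j\in T}\beta_j\Big)\leq2L.
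\end{equation}

Suppose first that $R=2t-1$ with $t\geq2$. Then $\Delta=L-(t-1)h$ and $h<L$. Let $m=\lceil\sqrt p\rceil$. Superstep $t$ contains at most $ph$ words. By averaging, there are disjoint sets $S$ and $T$ of size $m$ such that at most $m^2h/(p-1)$ of these words go from $S$ to $T$. With $H=T^c$, we have
\[
\sum_i\alpha_i\leq m(t-1)h+\frac{m^2h}{p-1},\qquad\sum_j\beta_j\leq m(t-1)h.
\]
Now \eqref{eq:cut} implies
\[
\Delta\leq\frac{2L}{m}+\frac{mL}{p-1}\leq\frac{2L}{\sqrt p}+\frac{L}{\sqrt p-1}\leq\frac{4L}{\sqrt p}.
\]

Suppose next that $R=2t$. Then $h<2L$, and the number $L'=L-(t-1)h=\Delta+h/2$ lies in $(0,L]$. Put each processor in $H$ independently with probability $1/2$, and let $c_\tau(H)$ count the words sent from $H$ to $H^c$ in superstep $\tau$. Define
\[
X=|H|L'-c_t(H),\qquad Y=|H^c|L'-c_{t+1}(H).
\]
Taking $S=H$ and $T=H^c$ in \eqref{eq:cut} shows that $\min(X,Y)\leq2L$ for every $H$.

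Both $X$ and $Y$ have mean at least $pL'/2-ph/4=p\Delta/2$. Moving one processor changes either variable by at most $L'+h\leq3L$. By the Efron--Stein inequality~\cite[Corollary~3.2]{BLM}, each has variance at most $9pL^2/4$. Chebyshev's inequality shows that each differs from its mean by $\frac94L\sqrt p$ or more with probability at most $4/9$. For some $H$ neither does, and so
\[
\frac{p\Delta}{2}-\frac94L\sqrt p\leq2L.
\]
As $p>30$, we conclude that $\Delta\leq\frac{4L}{p}+\frac{9L}{2\sqrt p}\leq\frac{11L}{2\sqrt p}$.

\subsection{Proof of Theorem~\ref{thm:volume}}
Let $H$ be a set of $k=\lfloor p/2\rfloor$ processors, and let $I\subseteq\Z_M$ be the union of their blocks. For $\vx\in\K^I$, everything computed in $H^c$ is a linear function of the words sent from $H$ to $H^c$. The number of these words is thus at least the rank of the submatrix of $\mF$ with rows $I^c$ and columns $I$. Since $2|I|\leq M$, \eqref{eq:mult} shows that this rank is
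\[
kL-d(I,I)\geq kL-(k-1)^2.
\]
If $H$ is chosen uniformly among the sets of size $k$, a given word goes from $H$ to $H^c$ with probability $\frac{k(p-k)}{p(p-1)}$. The volume is therefore at least
\[
\frac{p(p-1)}{k(p-k)}\left(kL-(k-1)^2\right)\geq\frac{p-1}{p-k}M-p^2.
\]
Conversely, sending all blocks to one processor and returning the results takes $2(p-1)L$ words.

\subsection{Proof of Theorem~\ref{thm:workers}}
Here the pairing between the two subspaces will have small rank instead of being zero, so we need one more consequence of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:rank}
Let $p\geq4$. Let $\calU$ and $\calV$, of dimensions $u$ and $v$, be direct sums of subspaces of the $p$ blocks. Then the bilinear form $\vy^\T\mF\vx$ on $\calV\times\calU$ has rank at least $uv/M-M/\sqrt p$.
\end{lem}

\begin{proof}
The bound is negative if $u<L$, so let $m=\lfloor u/L\rfloor\geq1$. By averaging, some interval $J$ made of $m$ cyclically consecutive blocks satisfies $\dim(\calV\cap\K^J)\geq mv/p$. Let $n$ be the dimension of the space of all $\vy\in\K^J$ that annihilate $\mF\calU$. Theorem~\ref{thm:main}, with the single frequency interval $J$, gives
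\[
un\leq\frac{pL^2}{4}+n(mL-n).
\]
Since $mL\leq u$, it follows that $n\leq L\sqrt p/2=M/(2\sqrt p)$. The rank of the form is at least
\[
\frac{mv}{p}-n\geq\frac{uv}{M}-\frac Mp-\frac{M}{2\sqrt p}\geq\frac{uv}{M}-\frac{M}{\sqrt p}.\qedhere
\]
\end{proof}

Let $q_1M$, $q_2M$, and $q_3M$ be the numbers of words sent from sources to workers, between workers, and from workers to sinks. Because $\mF$ is invertible, $q_1,q_3\geq1$. We may assume $q_1,q_3<2$, since otherwise the volume is at least $3M$.

Put each worker in $H$ independently with probability $1/2$, and let $H^c$ be the set of remaining workers. Let $X$, $Z$, and $Y$ count the words sent from the sources to $H^c$, from $H$ to $H^c$, and from $H$ to the sinks, respectively. Then
\[
\E X=\frac{q_1M}{2},\qquad\E Z=\frac{q_2M}{4},\qquad\E Y=\frac{q_3M}{2}.
\]
Let $\calU$ be the space of inputs for which the words counted by $X$ all vanish. Let $\calV$ be the annihilator of the vectors that multiply the words counted by $Y$ in the output. Each of these conditions involves a single block, so $\calU$ and $\calV$ are direct sums over blocks, with $u\geq(M-X)_+$ and $v\geq(M-Y)_+$.

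For $\vx\in\calU$, everything held by $H^c$ is a linear function of the $Z$ words it receives from $H$. For $\vy\in\calV$, the number $\vy^\T\mF\vx$ depends only on the words sent from $H^c$ to the sinks. The form therefore has rank at most $Z$ on $\calV\times\calU$, and Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:Z}
\frac ZM\geq\left(1-\frac XM\right)_+\left(1-\frac YM\right)_+-\frac1{\sqrt p}.
\end{equation}

Set $\xi=(X-\E X)_+/M$ and $\eta=(Y-\E Y)_+/M$. The numbers $a=1-q_1/2$ and $b=1-q_3/2$ lie in $(0,\frac12]$, so the product in \eqref{eq:Z} is at least
\[
(a-\xi)_+(b-\eta)_+\geq ab-\frac{\xi+\eta}{2}.
\]
If worker $\ell$ receives $w_\ell\leq\mu M$ words from the sources, then the variance of $X$ is $\frac14\sum_\ell w_\ell^2\leq\mu M^2/2$. Hence
\[
\E\xi=\frac{\E|X-\E X|}{2M}\leq\frac{\sqrt{2\mu}}{4},
\]
and the same bound holds for $\E\eta$. Taking expectations in \eqref{eq:Z} and multiplying by $4$, we obtain
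\[
q_2\geq(2-q_1)(2-q_3)-\sqrt{2\mu}-\frac4{\sqrt p}.
\]
The lower bound follows because
\[
q_1+q_3+(2-q_1)(2-q_3)=3+(q_1-1)(q_3-1)\geq3.
\]
Finally, the standard algorithm in the proof of Theorem~\ref{thm:three}, run on $p$ workers, has $\mu=1/p$, $q_1=q_3=1$, and $q_2=1-1/p$.

\end{document}
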